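\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\Imax}{I_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{When Does a Softmax Layer Learn the Universal Features?\\ A Sharp Threshold in the Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax layer trained with the log-loss is known to select the leading singular functions of the canonical dependence matrix, and to lower the loss by their H-score, in the limit where the alphabets are fixed and the data and label become independent. In this paper, we remove this limit and determine how far the conclusion extends. For every joint distribution and every width $k$, we bound the difference between the optimal loss reduction and the optimal H-score. Under a spectral gap, we also bound the distance from all nearly optimal features to the singular functions. The constants are absolute, and the bounds can be informative at arbitrarily large mutual information. What limits the theory is the width. If the joint distribution is within a factor $1\pm\eps$ of the product of its marginals, the worst-case difference has exact order $\eps^2\min\{1,\eps\sqrt k\}$. Just above the critical width, at $k=\eps^{-2-a}$ for any $a>0$, there are distributions for which the softmax layer captures almost all of the mutual information, while the $k$ leading singular functions carry almost none of it.
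\end{abstract}

\section{Introduction}

Huang, Xu, Zheng and Wornell~\cite{hxzw} proposed an answer to the question of what a deep classifier learns. They showed that the $k$ features minimizing the log-loss of a softmax layer are the \emph{universal features}, namely the $k$ leading singular functions of the canonical dependence matrix (CDM). They also showed that the resulting reduction of the loss is a quadratic functional, the H-score. The theory was developed further in~\cite{hmwz,xz}, and the H-score is used to rank pretrained networks~\cite{bao}. Related ideas include the comparison of association and correlation models for contingency tables~\cite{goodman}, and the view of embedding models as low-rank factorizations of a matrix of logarithms~\cite{lg,yang}. However, the identification in~\cite{hxzw,hmwz,xz} is a Taylor expansion around independence. Its remainder is not controlled in the alphabets, the marginals, or the width. It is therefore unclear whether weak dependence is needed, and whether it suffices for a large network.

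Our first contribution is a form of this identification that holds for every joint distribution. Let $G_k$ be the largest reduction of the log-loss attainable with $k$ features, and let $H_k$ be the largest H-score. We prove that
\begin{equation*}
|G_k-H_k|\le C\sqrt k\,h_k^3\,(1+h_k\Imax).
\end{equation*}
Here $h_k$ is a variant of $\sqrt{2H_k}$ that is more sensitive to rare events, and $\Imax$ is the largest information carried by a single symbol. The same error term controls the distance from any nearly optimal features and weights to the universal ones. The distribution may have zeros, the logits are unrestricted, and the mutual information need not be small.

Our second contribution is to show that the factor $\sqrt k$ reflects a real transition. When the likelihood ratio is within $\eps$ of one, the bound is of optimal order up to the critical width $k=\eps^{-2}$. At any polynomially larger width the identification can fail completely. A wide softmax layer can assign very negative logits to a sparse set of pairs at little cost, and use them to represent a dependence structure of rank far above $k$. No fixed degree of weak dependence prevents this.

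Two of our tools are adapted from earlier work. The truncation of features in Lemma~\ref{lem:balance} is a two-sided version of the scatter estimators of Maronna and Tyler~\cite{maronna,tyler} and of Forster's rescaling~\cite{forster}. The counterexample uses the polynomial interpolation method by which Alman and Williams~\cite{aw} proved that Walsh--Hadamard matrices are not rigid; see also~\cite{alman} for Kronecker powers and Malykhin~\cite{malykhin} for approximation in $L_p$. Our version needs an error of one sign, whose mean is small enough to reach the critical width.

\textbf{Notations:} The alphabets $\X,\Y$ are finite, the marginals $P_X,P_Y$ are strictly positive, and logarithms are natural. A \emph{kernel} is a real function $Z(x,y)$, viewed as a matrix with rows indexed by $x$. The expectation $\E$, the inner product $\ip{Z}{Z'}=\E[ZZ']$ and the norms $\|\cdot\|_q$ refer to the \emph{product} distribution $P_XP_Y$. We write $\E_x$ and $\E_y$ for averages over one variable, $P(S)$ for the marginal probability of a set of rows or columns, and $|\cdot|$ for the Euclidean norm. Singular values of a kernel are those of the operator $u\mapsto\E_y[Z(\cdot,y)u(y)]$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. We fix $p\defeq 8/7$.

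\section{Preliminary and Definition}

For a joint distribution $P_{XY}$, let
\begin{equation*}
L(x,y)\defeq\frac{P_{XY}(x,y)}{P_X(x)P_Y(y)},\qquad B\defeq L-1=\sum_{i\ge1}\sigma_if_i(x)g_i(y).
\end{equation*}
The kernel $B$ is the CDM written in function form, and the sum is its singular value decomposition (SVD), with $1\ge\sigma_1\ge\sigma_2\ge\cdots$. The families $(f_i)$ and $(g_i)$ are orthonormal and have mean zero. We set $\sigma_i=0$ beyond the rank of $B$, and write $B_k$ for the sum of the first $k$ terms. The universal features are $f_1,\dots,f_k$.

The H-score of a feature $s\colon\X\to\R^k$, with centered version $\tilde s$ and covariance $\Lambda$, is $H(s)=\frac12\E\,|\Lambda^{-1/2}\E_{P_{X|Y}}[\tilde s(X)\mid Y]|^2$, using the pseudoinverse if needed. Its maximum is attained by the universal features~\cite{hxzw} and equals
\begin{equation*}
H_k\defeq\tfrac12(\sigma_1^2+\dots+\sigma_k^2).
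\end{equation*}

\begin{definition}[Gain]
A feature $s\colon\X\to\R^k$, weights $v\colon\Y\to\R^k$ and a bias $b\colon\Y\to\R$ define the softmax model $\tilde P(y|x)\propto\exp\{v^\T(y)s(x)+b(y)\}$. Its gain, and the optimal gain at width $k$, are
\begin{equation*}
G(s,v,b)\defeq\E_{P_{XY}}\log\frac{\tilde P(Y|X)}{P_Y(Y)},\qquad G_k\defeq\sup_{s,v,b}G(s,v,b).
\end{equation*}
\end{definition}

The gain is the entropy of $Y$ minus the log-loss, so $0\le G_k\le I(X;Y)$. As in~\cite[Theorem~4]{hxzw}, the feature is an arbitrary function, which models a sufficiently expressive network below the last layer. In this notation, the local theory says that $G_k\approx H_k$. The following quantities will control the error.

\begin{definition}[Correlation Radius]
The correlation radius at width $k$ is
\begin{equation*}
h_k\defeq\max\{\ip BZ:\ \rank Z\le k,\ \|Z\|_p\le1\}.
\end{equation*}
We also let $\Imax$ be the largest of the divergences $D(P_{Y|X=x}\|P_Y)$ and $D(P_{X|Y=y}\|P_X)$ over all $x$ and $y$.
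\end{definition}

With $\|Z\|_2$ in place of $\|Z\|_p$, the maximum would be exactly $\sqrt{2H_k}$. In particular, $h_1$ is the maximal correlation of $X$ and $Y$ with functions normalized in $L_p$. Note also that $I(X;Y)\le\Imax\le\log(1/\min_yP_Y(y))$.

\begin{lemma}\label{lem:h}
For every $P_{XY}$ and $k\ge1$, we have $\sqrt{2H_k}\le h_k\le\min\{\|B\|_8,\ \sqrt k\,h_1\}$ and $h_{k+1}\le3h_k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:h}.
\end{proof}

\begin{definition}[Uniform $\eps$-Dependence]
For $0<\eps\le1$, the variables $X,Y$ are uniformly $\eps$-dependent if $|B(x,y)|\le\eps$ for all $x,y$.
\end{definition}

This implies the $\eps$-dependence of~\cite{hxzw}, which is $\|B\|_2\le\eps$. It also gives $h_k\le\eps$ and $\Imax\le\eps^2$.

\section{Softmax Regression Beyond the Local Regime}

Throughout this section the distribution is arbitrary, and
\begin{equation*}
\Delta_k\defeq\sqrt k\,h_k^3\,(1+h_k\Imax).
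\end{equation*}

\subsection{The Optimal Log-Loss}

\begin{theorem}\label{thm:value}
For every $P_{XY}$ and every $k\ge1$,
\begin{equation}\label{eq:value}
-4\sqrt k\,h_k^3\le G_k-H_k\le C\Delta_k.
\end{equation}
The lower bound is achieved by the universal features, set to zero on the inputs where $\sum_{i\le k}\sigma_if_i(x)^2>1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:value}.
\end{proof}

To read~\eqref{eq:value}, suppose that $h_k^2=O(H_k)$ and $\Imax=O(1/h_k)$. Then
\begin{equation*}
G_k=\bigl(1+O(\sqrt{kH_k})\bigr)H_k.
\end{equation*}
The small parameter is thus the product of the width and the H-score. The total dependence between $X$ and $Y$ may grow as the H-score decreases.

\begin{remark}
Singular values alone cannot control the error. Let $X,Y\in\{0,1\}$ each equal one with probability $t$, but never together. As $t\to0$, we have $\sigma_1=t/(1-t)\to0$, while $G_1=I(X;Y)=t^2+O(t^3)$. Hence $G_1/H_1\to2$. The correlation radius detects such rare events.
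\end{remark}

\subsection{The Learned Features}

The next theorem applies to every model whose loss is close to optimal, however it was obtained.

\begin{theorem}\label{thm:features}
Suppose that $\sigma_k>0$ and $\sigma_{k+1}\le(1-\gamma)\sigma_k$ with $0<\gamma<1$. Let $(s,v,b)$ have width $k$ and gain at least $G_k-\delta$. Then there are sets $S\subseteq\X$ and $T\subseteq\Y$, and affine maps $\mathcal A,\mathcal A'$ of $\R^k$, such that
\begin{gather*}
P(S^c)+P(T^c)\le C\,\frac{\delta+\Delta_k}{h_k^2},\\
\sum_{i=1}^k\bigl\|\sigma_if_i-\one_S\,(\mathcal As)_i\bigr\|_2^2+\sum_{i=1}^k\bigl\|\sigma_ig_i-\one_T\,(\mathcal A'v)_i\bigr\|_2^2\le C\,\frac{\delta+\Delta_k}{\gamma}.
\end{gather*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:features}.
\end{proof}

The error should be compared with $\sum_{i\le k}\|\sigma_if_i\|_2^2=2H_k$. When $\delta+\Delta_k=o(\gamma H_k)$, the universal features of $X$ and $Y$ are recovered by affine maps from the last hidden layer and from the softmax weights, outside sets of vanishing probability.

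\subsection{Strongly Dependent Variables}

\begin{example}
Let $X$ be uniform on $\{\pm1\}^n$, and let $Y$ be obtained by flipping each coordinate independently with probability $(1-\sigma)/2$, where $\sigma\le1/7$. Bonami's hypercontractive inequality~\cite[Ch.~9]{odonnell} states that the Fourier coefficients of any function satisfy $\sum_A7^{-|A|}\hat u(A)^2\le\|u\|_p^2$. The covariance of $u(X)$ and $u'(Y)$ is $\sum_{A\ne\emptyset}\sigma^{|A|}\hat u(A)\hat u'(A)$, so $h_1\le7\sigma$. Moreover, $H_k=k\sigma^2/2$ for $k\le n$, and $\Imax=I(X;Y)\in[n\sigma^2/2,n\sigma^2]$. Lemma~\ref{lem:h} and Theorem~\ref{thm:value} give
\begin{equation*}
|G_k/H_k-1|\le Ck\sigma\,(1+\sqrt k\,n\sigma^3).
\end{equation*}
For $n=\lceil\sigma^{-5/2}\rceil$ and $\sigma\to0$, the mutual information tends to infinity, and yet $G_k/H_k\to1$ for all $k=o(1/\sigma)$.
\end{example}

\section{Wide Network Analysis}

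We now turn to uniformly $\eps$-dependent variables. Here the local theory has the strongest hypothesis available, and we can find its worst-case error at every large width.

\begin{theorem}\label{thm:rate}
There are absolute constants $k_0,c,C$ such that, for all $k\ge k_0$ and $0<\eps\le1$,
\begin{equation*}
c\,\eps^2\min\{1,\eps\sqrt k\}\le\sup|G_k-H_k|\le C\,\eps^2\min\{1,\eps\sqrt k\}.
\end{equation*}
The supremum is over all uniformly $\eps$-dependent pairs on finite alphabets. The upper bound holds for all $k\ge1$, and the lower bound holds with uniform marginals.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wide}.
\end{proof}

Thus the expansion $G_k=H_k+o(\eps^2)$ holds uniformly over the alphabets if and only if $k=o(\eps^{-2})$. At widths of order $\eps^{-2}$ the error can be comparable to the main term. Slightly further on, the universal features can become nearly useless.

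\begin{theorem}\label{thm:break}
For every $a>0$ there are $c_a>0$ and $k_a$ with the following property. If $0<\eps\le1$ and $k\ge\max\{k_a,\eps^{-2-a}\}$, then there is a uniformly $\eps$-dependent pair with uniform marginals, with $I(X;Y)\ge c\eps^2$ and $\sigma_{k+1}=\sigma_k/2$, for which
\begin{enumerate}
\item the universal features satisfy $I(f_1(X),\dots,f_k(X);Y)\le2H_k\le k^{-c_a}I(X;Y)$;
\item some softmax model of width $k$ satisfies $G(s,v,b)\ge(1-k^{-c_a})\,I(X;Y)$, although $H(s)\le H_k/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:wide}.
\end{proof}

The first item covers every decoder of the universal features, not only a softmax layer. The failure is not caused by rare symbols or by a missing spectral gap.

The cause is the different price of a large negative logit. The H-score charges its square, whereas the log-loss charges only its absolute value. In the example, the logit matrix equals a matrix of very high rank outside a sparse set, and is very negative on that set. These entries lower its rank to $k$. Theorem~\ref{thm:rate} shows that below the critical width, no use of such entries improves the gain to leading order.

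\section{Scoring Neural Networks}

Under uniform $\eps$-dependence and below the critical width, the largest H-score predicts the best attainable log-loss up to $o(\eps^2)$. Above it, Theorem~\ref{thm:break} shows that the H-score can rank a nearly useless feature well ahead of a nearly sufficient one. A weaker guarantee, involving neither the correlation radius nor weak dependence, holds at all widths.

\begin{proposition}\label{prop:score}
For every $P_{XY}$ and $k\ge1$, we have $G_k\le58\,(6+\Imax)\sqrt{kH_k}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

This is a log-loss analogue of Forster's spectral bound on sign rank~\cite{forster}. We do not claim that it is tight, and the largest possible gain for given $H_k$ far above the critical width remains open. Our results also concern nearly optimal models only; they do not say whether a given training algorithm finds one.

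\appendix

\subsection{Proof of Lemma~\ref{lem:h}}\label{app:h}

Taking $Z$ proportional to $B_k$ and using $\|\cdot\|_p\le\|\cdot\|_2$ gives $h_k\ge\sqrt{2H_k}$. H\"older's inequality gives $h_k\le\|B\|_8$.

For $h_k\le\sqrt k\,h_1$ we use the standard factorization argument for $2$-summing operators~\cite{konig}. Let $\rank Z\le k$ and $\|Z\|_p=1$. Put $z(x)=\|Z(x,\cdot)\|_p$, and let $\nu=z^pP_X$, a probability measure on $\{z>0\}$. Define an operator on $L_2(\nu)$ by
\begin{equation*}
(\mathbf Ku)(x)=\E_{x',y}\Bigl[\frac{Z(x,y)}{z(x)}\,B(x',y)\,z(x')u(x')\Bigr].
\end{equation*}
It has rank at most $k$ and trace $\ip BZ$. For each $x$, we have $|(\mathbf Ku)(x)|\le h_1\|zu\|_p\le h_1\|u\|_{L_2(\nu)}$. Its Hilbert--Schmidt norm is therefore at most $h_1$, and its trace is at most $\sqrt k\,h_1$.

Finally, let $Z\ne0$ have rank at most $k+1$. Choose $u$ in its row space with $\|u\|_p=1$, and a functional $\varphi$ of norm one on $L_p$ with $\varphi(u)=1$. The kernel $Z_1(x,\cdot)=\varphi(Z(x,\cdot))u$ has rank one and $\|Z_1\|_p\le\|Z\|_p$. The kernel $Z-Z_1$ has rank at most $k$ and norm at most $2\|Z\|_p$. Hence $h_{k+1}\le h_1+2h_k\le3h_k$. \qed

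\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

Let $\psi(t)=e^t-1-t$, and define
\begin{equation*}
J(Z)\defeq\E[LZ-e^Z+1]=\ip BZ-\E\psi(Z),\qquad Q(Z)\defeq\ip BZ-\tfrac12\|Z\|_2^2.
\end{equation*}
The functional $J$ is the variational objective of~\cite{nwj}. It is additive over kernels with disjoint supports. By Jensen's inequality and $\log t\le t-1$, the model $\tilde P(y|x)\propto P_Y(y)e^{Z(x,y)}$ satisfies
\begin{equation}\label{eq:dv}
\text{gain}\ \ge\ \E[LZ]-\log\E e^Z\ \ge\ J(Z).
\end{equation}
The task is to compare $J$ with $Q$ without any a priori bound on $Z$. We begin with two facts about kernels of low rank.

\begin{lemma}\label{lem:cubic}
Let $Z=\sum_{i\le r}\lambda_iu_i(x)u_i'(y)$ be an SVD. Put $m(x)=\E_yZ^2$ and $d(x)=\sum_i\lambda_iu_i(x)^2$, and define $m'(y),d'(y)$ symmetrically. Then $|Z|\le(d+d')/2$ and $\E[md]\le\sqrt{r\,\E m^3}$, and likewise for $m',d'$. Consequently,
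\begin{equation*}
\E|Z|^3\le\tfrac12\sqrt r\,\bigl(\sqrt{\E m^3}+\sqrt{\E m'^3}\bigr).
\end{equation*}
\end{lemma}
\begin{proof}
The first claim follows from $|u_iu_i'|\le(u_i^2+u_i'^2)/2$. Let $\kappa=\sum_iu_i^2$, so that $\E\kappa\le r$. Since $m=\sum_i\lambda_i^2u_i^2$, the Cauchy--Schwarz inequality gives $d\le\sqrt{m\kappa}$, and then $\E[md]\le\sqrt{\E m^3\,\E\kappa}$. Finally, $\E|Z|^3\le\frac12\E[Z^2(d+d')]=\frac12(\E[md]+\E[m'd'])$.
\end{proof}

\begin{lemma}[Balanced Truncation]\label{lem:balance}
Let $\rank Z\le r$ and $R>0$. There are a kernel $\bar Z$ of rank at most $r$, a set $S_R$ of rows and a set $T_R$ of columns with the following properties. Each $\bar Z(x,y)$ lies between $0$ and $Z(x,y)$, and $|\bar Z|\le R^2$. Moreover, $\bar Z=Z$ on $S_R^c\times T_R^c$, and
\begin{equation}\label{eq:balance}
R^4P(S_R)^2\le r\,\E[\one_{S_R}\bar Z^2],\qquad R^4P(T_R)^2\le r\,\E[\one_{T_R}\bar Z^2].
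\end{equation}
\end{lemma}
\begin{proof}
We may assume $\rank Z=r\ge1$. Write $Z=s^\T(x)v(y)$, where both families of vectors span $\R^r$. Let $\varrho(t)=t^2/2$ for $t\le R$, and $\varrho(t)=R^2/2+R^2\log(t/R)$ for $t>R$. For an invertible matrix $\mathbf M$, consider
\begin{equation*}
\E\varrho(|\mathbf Ms|)+\E\varrho(|\mathbf M^{-\T}v|).
\end{equation*}
This tends to infinity when $\|\mathbf M\|$ or $\|\mathbf M^{-1}\|$ does, because the vectors span and every symbol has positive probability. So a minimizer exists. After changing the factorization, we may take it to be the identity.

Put $\bar s=s\min\{1,R/|s|\}$ and $\bar v=v\min\{1,R/|v|\}$. Since $\varrho'(t)/t=\min\{1,R^2/t^2\}$, the first-order condition at the identity reads
\begin{equation*}
\E[\bar s\bar s^\T]=\E[\bar v\bar v^\T]=:\Sigma.
\end{equation*}
Set $\bar Z=\bar s^\T\bar v$, $S_R=\{|s|>R\}$ and $T_R=\{|v|>R\}$. Only~\eqref{eq:balance} remains to be checked. The matrix $\Sigma_1=\E[\one_{S_R}\bar s\bar s^\T]$ satisfies $0\preceq\Sigma_1\preceq\Sigma$ and $\tr\Sigma_1=R^2P(S_R)$. Therefore
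\begin{equation*}
\E[\one_{S_R}\bar Z^2]=\tr(\Sigma_1\Sigma)\ge\tr(\Sigma_1^2)\ge(\tr\Sigma_1)^2/r.
\end{equation*}
The same argument applies to $T_R$.
\end{proof}

In the next three lemmas, $L=1+B$ is any nonnegative kernel; its rows and columns need not have mean one. Let
\begin{equation*}
w(t)=(t+2)\log(t+2),\qquad\chi(t)=\min\{t^2,|t|\},
\end{equation*}
and let $\ell\ge1$ be an upper bound for all row and column averages of $w(L)$. For later use, note that $w$ is increasing and that
\begin{equation}\label{eq:w}
w(t)=t\log t+t\log(1+2/t)+2\log(t+2)\le t\log t+2t+4.
\end{equation}

\begin{lemma}\label{lem:point}
Let $\rank Z\le r$ and $R\ge1$, take $\bar Z$ from Lemma~\ref{lem:balance}, and put $V=\E\chi(\bar Z)$. Then $\|\bar Z\|_2^2\le R^2V$, and
\begin{equation*}
J(Z)+\tfrac16\E\min\{Z^2,1\}\le\ip B{\bar Z}-\frac V6+\frac{2\ell\sqrt{rV}}R.
\end{equation*}
\end{lemma}
\begin{proof}
The first claim follows from $|\bar Z|\le R^2$. For the second, we show that at every point
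\begin{equation}\label{eq:point}
LZ-e^Z+1+\tfrac16\min\{Z^2,1\}\le B\bar Z-\tfrac16\chi(\bar Z)+w(L)\,\one\{x\in S_R\text{ or }y\in T_R\}.
\end{equation}
If the indicator vanishes, then $\bar Z=Z$, and~\eqref{eq:point} follows from $\psi\ge\chi/3$ and $\chi(t)\ge\min\{t^2,1\}$. Suppose that it equals one.

If $Z\le0$, the left side is at most $L\bar Z+7/6=B\bar Z-|\bar Z|+7/6$. This suffices because $w\ge2\log2>7/6$.

If $Z>0$, then $B\bar Z-\chi(\bar Z)/6\ge-2Z$. This suffices because $(L+2)Z-e^Z\le w(L)-(L+2)\le w(L)-2$.

Now average~\eqref{eq:point}. The last term contributes at most $\ell(P(S_R)+P(T_R))$. By~\eqref{eq:balance}, each of these probabilities is at most $\sqrt r\,\|\bar Z\|_2/R^2\le\sqrt{rV}/R$.
\end{proof}

Assume next that $0<h\le1$ and that $\ip BZ\le h\|Z\|_p$ whenever $\rank Z\le r$. Put
\begin{equation*}
\tau\defeq\sqrt r\,h\,(1+\ell h).
\end{equation*}

\begin{lemma}\label{lem:coarse}
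If $\rank Z\le r$ and $Z$ vanishes outside a set of product probability $\omega$, then
\begin{equation*}
J(Z)+\tfrac16\E\min\{Z^2,1\}\le Ch^2(\omega^{3/4}+\tau).
\end{equation*}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:point} with $R^2=\ell\sqrt r/h^4\ge1$. Split $\bar Z$ according to whether $|\bar Z|\le1$. H\"older's inequality for the first part, and $|\bar Z|\le R^2$ for the second, give
\begin{equation*}
\|\bar Z\|_p\le\omega^{3/8}V^{1/2}+R^{1/4}V^{7/8}.
\end{equation*}
By Young's inequality, the quantity to be bounded is thus at most
\begin{equation*}
h\omega^{3/8}V^{1/2}+hR^{1/4}V^{7/8}+\frac{2\ell\sqrt r}RV^{1/2}-\frac V6\le C\Bigl(h^2\omega^{3/4}+h^8R^2+\frac{\ell^2r}{R^2}\Bigr).
\end{equation*}
The last two terms both equal $\ell\sqrt r\,h^4\le h^2\tau$.
\end{proof}

This coarse estimate can be applied to each set of rows or columns separately. Doing so yields the moment bounds required by Lemma~\ref{lem:cubic}, and hence the exact leading term.

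\begin{lemma}\label{lem:fine}
For every $Z$ of rank at most $r$, there are sets $S,T$ such that $\hat Z=\one_SZ\one_T$ satisfies
\begin{equation*}
J(Z)\le Q(\hat Z)-h^2\bigl(P(S^c)+P(T^c)\bigr)+Ch^2\tau.
\end{equation*}
\end{lemma}
\begin{proof}
If $\tau>1$, take $S=T=\emptyset$ and use Lemma~\ref{lem:coarse}. Assume $\tau\le1$. Choose $S_0,T_0$ to maximize
\begin{equation*}
J(\one_{S_0}Z\one_{T_0})-h^2\bigl(P(S_0^c)+P(T_0^c)\bigr),
\end{equation*}
and put $Z_0=\one_{S_0}Z\one_{T_0}$. The maximum is at least $J(Z)$. For any set $D$ of rows, comparison with $(S_0\setminus D,T_0)$ gives $J(\one_DZ_0)\ge-h^2P(D)$. Applying Lemma~\ref{lem:coarse} to $\one_DZ_0$, we obtain an absolute constant $C_1$ such that
\begin{equation}\label{eq:rows}
\E[\one_D\min\{Z_0^2,1\}]\le C_1h^2\bigl(P(D)^{3/4}+\tau\bigr).
\end{equation}
The same holds for sets of columns. We use~\eqref{eq:rows} twice.

First, let $m(x)=\E_y\min\{Z_0^2,1\}$, and let $\alpha=P(m>th^2)$. Then $t\alpha\le C_1(\alpha^{3/4}+\tau)$, so either $\alpha\le\tau^{4/3}$ or $\alpha\le(2C_1/t)^4$. For $t\le t_0\defeq2C_1\tau^{-1/3}$, the second bound is the larger and hence always holds. Integrating this tail bound gives
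\begin{equation}\label{eq:moment}
P(m>t_0h^2)\le\tau^{4/3},\qquad\E\bigl[m^3\one\{m\le t_0h^2\}\bigr]\le Ch^6.
\end{equation}

Second, apply Lemma~\ref{lem:balance} to $Z_0$ with $R=1$, and now let $\alpha=P(S_1)$. Since $\bar Z_0^2\le\min\{Z_0^2,1\}$ and $rh^2\le\tau^2$, equations~\eqref{eq:balance} and~\eqref{eq:rows} give $\alpha^2\le C_1\tau^2(\alpha^{3/4}+\tau)$. Thus either $\alpha\le\tau^{4/3}$ or $\alpha^{5/4}\le2C_1\tau^2$. In both cases $\alpha\le C\tau^{4/3}$.

Obtain $S$ from $S_0$ by deleting $S_1$ and $\{m>t_0h^2\}$, and obtain $T$ in the same way. The deleted sets have probability at most $C\tau^{4/3}\le C\tau$. The difference $Z_0-\hat Z$ is the sum of $\one_{S^c}Z_0$ and $\one_SZ_0\one_{T^c}$. Lemma~\ref{lem:coarse} applies to each of them with $\omega\le C\tau^{4/3}$, so
\begin{equation*}
J(Z_0)\le J(\hat Z)+Ch^2\tau.
\end{equation*}
By construction $|\hat Z|\le1$. Hence $\E_y\hat Z^2\le m\one\{m\le t_0h^2\}$, and similarly for columns. Lemma~\ref{lem:cubic} and~\eqref{eq:moment} give $\E|\hat Z|^3\le C\sqrt r\,h^3\le Ch^2\tau$. Since $\psi(t)\ge t^2/2+t^3/6$, we conclude that $J(\hat Z)\le Q(\hat Z)+Ch^2\tau$. Combining these estimates proves the lemma.
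\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:value}]
Put $t=\sqrt k\,h_k$. If $t>1$, the claim follows from $G_k\ge0$ and $H_k\le h_k^2/2$. Assume $t\le1$, and let $m,d,m',d'$ be as in Lemma~\ref{lem:cubic} for the kernel $B_k$. The SVD gives $\E_y[BB_k]=m$. Since $m^2B_k$ has rank at most $k$, and $p\le6/5\le2$,
\begin{equation*}
\E m^3=\ip B{m^2B_k}\le h_k\|m^2B_k\|_{6/5}\le h_k\|m^{5/2}\|_{6/5}=h_k(\E m^3)^{5/6}.
\end{equation*}
Thus $\E m^3\le h_k^6$, and likewise for $m'$. By Lemma~\ref{lem:cubic}, each of $\E[md]$, $\E[m'd']$ and $\E|B_k|^3$ is at most $th_k^2$.

Let $S=\{d\le1\}$, $T=\{d'\le1\}$ and $Z=\one_SB_k\one_T$, so that $|Z|\le1$. We have
\begin{equation*}
\ip BZ=2H_k-\E[m\one_{S^c}]-\E[m'\one_{T^c}]+\ip B{\one_{S^c}B_k\one_{T^c}}.
\end{equation*}
The two subtracted terms are each at most $th_k^2$. Also $P(S^c)$ and $P(T^c)$ are at most $\sum_{i\le k}\sigma_i\le t$, by Markov's inequality. By H\"older's inequality, the last term is therefore at most
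\begin{equation*}
h_k\,(t^2)^{3/8}\,\|\one_{S^c}B_k\|_2\le t^{5/4}h_k^2
\end{equation*}
in absolute value. Since $\psi(z)\le z^2/2+|z|^3$ on $[-1,1]$, we have $\E\psi(Z)\le H_k+th_k^2$. Hence $J(Z)\ge H_k-4th_k^2$, and~\eqref{eq:dv} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:value}]
If $h_k=0$, then $G_k=H_k=0$. If $h_k>1/21$, then $G_k\le\Imax\le C\Delta_k$. Assume $0<h_k\le1/21$. For a softmax model of width $k$, write
\begin{equation}\label{eq:logit}
Z(x,y)=\log\frac{\tilde P(y|x)}{P_Y(y)}=v^\T(y)s(x)+a_1(x)+a_2(y).
\end{equation}
Then $\E e^Z=1$ and $G(s,v,b)=J(Z)$. This kernel may have rank $k+2$, so Lemma~\ref{lem:fine} would only compare the gain with $H_{k+2}$. To avoid this loss, we add two known modes that use up the two extra dimensions.

Append independent uniform signs $\xi$ to $x$ and $\zeta$ to $y$. With $\theta=2h_k<1/10$, define
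\begin{equation*}
L'=L\,(1+\theta\xi)(1+\theta\zeta),\qquad Z'=Z+\theta\xi+\theta\zeta.
\end{equation*}
Let $B',J',Q'$ correspond to $L'$. The kernel $Z'$ still has rank at most $r=k+2$, and
\begin{equation}\label{eq:aug1}
J'(Z')=G(s,v,b)+2\theta^2-\sinh^2\theta\ge G(s,v,b)+\theta^2-\theta^4.
\end{equation}
Moreover,
\begin{equation*}
B'=B\,(1+\theta\xi)(1+\theta\zeta)+F,\qquad F=\theta\xi+\theta\zeta+\theta^2\xi\zeta.
\end{equation*}
The two summands have orthogonal row spaces and orthogonal column spaces, because the $f_i$ and $g_i$ have mean zero. The first has singular values $(1+\theta^2)\sigma_i$. The second has two nonzero singular values, both at least $\theta-\theta^2\ge(1+\theta^2)\sigma_1$. By the Eckart--Young theorem, $Q'$ is therefore maximized over kernels of rank at most $r$ by
\begin{equation*}
B_*=B_k\,(1+\theta\xi)(1+\theta\zeta)+F,
\end{equation*}
and
\begin{equation}\label{eq:aug2}
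Q'(B_*)=(1+\theta^2)^2H_k+\theta^2+\theta^4/2\le H_k+\theta^2+Ch_k^4.
\end{equation}

It remains to check the hypotheses of Lemma~\ref{lem:fine} for $L'$. Averaging a kernel over the signs against $(1+\theta\xi)(1+\theta\zeta)$ does not increase its rank, and multiplies its $L_p$ norm by at most $(1+\theta)^2$. Since $|F|\le3\theta$ and $h_{k+2}\le9h_k$, we may take $h=21h_k\le1$. Since $L'\le2L$, equation~\eqref{eq:w} lets us take $\ell=2\Imax+10$. With these choices $h^2\tau\le C\Delta_k$.

Lemma~\ref{lem:fine} now provides sets $S',T'$ and a kernel $\hat Z=\one_{S'}Z'\one_{T'}$. Together with~\eqref{eq:aug1} and~\eqref{eq:aug2}, it gives
\begin{equation}\label{eq:master}
G(s,v,b)\le H_k+C\Delta_k-\bigl[Q'(B_*)-Q'(\hat Z)\bigr]-h_k^2\bigl(P(S'^c)+P(T'^c)\bigr).
\end{equation}
Both subtracted terms are nonnegative, which proves the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:features}}\label{app:features}

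Put $\eta=\delta+\Delta_k$. If $\eta\ge ch_k^2$, the theorem holds with $S=\X$, $T=\Y$ and $\mathcal A=\mathcal A'=0$. We may therefore assume that $\eta/h_k^2$ is below a small absolute constant. As $\eta\ge h_k^3$, this ensures $h_k\le1/21$. From~\eqref{eq:master} and the lower bound in Theorem~\ref{thm:value},
\begin{equation}\label{eq:deficit}
Q'(B_*)-Q'(\hat Z)\le C\eta,\qquad P(S'^c)+P(T'^c)\le C\eta/h_k^2.
\end{equation}

Let $B_\perp=B'-B_*$. By the gap assumption, $B_*$ is also a best rank-$r$ approximation of $B_*+B_\perp/(1-\gamma)$. Comparing it with $\hat Z$ gives $2\ip{B_\perp}{\hat Z}\le(1-\gamma)\|\hat Z-B_*\|_2^2$. Consequently,
\begin{equation*}
Q'(B_*)-Q'(\hat Z)=\tfrac12\|\hat Z-B_*\|_2^2-\ip{B_\perp}{\hat Z}\ge\tfrac\gamma2\|\hat Z-B_*\|_2^2.
\end{equation*}
Let $S=\{x:(x,+1)\in S'\}$ and $T=\{y:(y,+1)\in T'\}$. The required bound on $P(S^c)+P(T^c)$ follows from~\eqref{eq:deficit}, and by our assumption $P(S),P(T)\ge1/2$. Restricting to the event $\xi=\zeta=+1$, which has probability $1/4$, we obtain
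\begin{equation*}
\bigl\|\one_S(Z+2\theta)\one_T-(1+\theta)^2B_k-2\theta-\theta^2\bigr\|_2^2\le C\eta/\gamma.
\end{equation*}
Here $\theta^2(P(S^c)+P(T^c))\le C\eta$, and $\theta^2\|B_k\|_2^2+\theta^4\le Ch_k^4\le C\eta$. Thus $Z_1=\one_SZ\one_T$ satisfies
\begin{equation}\label{eq:close}
\|Z_1-B_k\|_2^2\le C\eta/\gamma.
\end{equation}

Let $\Pi u=\one_T(u-\E[u\mid T])$, an orthogonal projection on $L_2(P_Y)$. If $\E u=0$, then $P(T)\ge1/2$ implies
\begin{equation*}
\|u-\Pi u\|_2^2=\|u\one_{T^c}\|_2^2+\frac{(\E[u\one_{T^c}])^2}{P(T)}\le2\|u\one_{T^c}\|_2^2.
\end{equation*}
Apply $\Pi$ to each row. The rows of $B_k$ have mean zero and $Z_1$ vanishes on $T^c$, so
\begin{equation*}
\|B_k-\Pi Z_1\|_2\le\|B_k-\Pi B_k\|_2+\|B_k-Z_1\|_2\le3\|B_k-Z_1\|_2.
\end{equation*}
By~\eqref{eq:logit}, row $x$ of $\Pi Z_1$ equals $\one_S(x)\bigl(s^\T(x)\Pi v+\Pi a_2\bigr)$. Its inner products with $g_1,\dots,g_k$ therefore form a vector $\one_S(x)\,\mathcal As(x)$, for an affine map $\mathcal A$. The corresponding inner products for $B_k$ are $\sigma_if_i(x)$. Bessel's inequality and~\eqref{eq:close} give the bound for the features. Exchanging rows and columns gives the bound for the weights. \qed

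\subsection{Proofs of Theorem~\ref{thm:rate} and Theorem~\ref{thm:break}}\label{app:wide}

Both examples have the form $X=(X_1,X_2)$, $Y=(Y_1,Y_2)$, where $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent pairs with uniform marginals. Their likelihood ratios are denoted by $L^{(j)}=1+B^{(j)}$. The nonzero singular values of $B$ are then those of $B^{(1)}$, those of $B^{(2)}$, and their pairwise products.

The first pair takes values in $\{1,2,3,4\}^n$, a set of size $N=4^n$. For a parameter $0<\lambda\le1/4$, let
\begin{equation*}
W(x,y)=(-1)^{\#\{i:\,x_i=y_i\}},\qquad B^{(1)}=\lambda(W-2^{-n}),\qquad\sigma=\lambda2^{-n}.
\end{equation*}
Let $\mathbf E_i$ be the operator that averages over coordinate $i$, and let $\mathbf D=\sum_i(\mathbf I-\mathbf E_i)$. The eigenvalue $j\in\{0,\dots,n\}$ of $\mathbf D$ has multiplicity $\binom nj3^j$. As an operator,
\begin{equation}\label{eq:W}
W=2^{-n}\prod_{i=1}^n(2\mathbf E_i-\mathbf I)=2^{-n}(-1)^{\mathbf D}.
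\end{equation}
Hence $B^{(1)}$ has zero row and column means, and $N-1$ singular values equal to $\sigma$. Also $\lambda/2\le|B^{(1)}|\le3\lambda/2$ at every point.

The second pair takes values in $\{1,\dots,m\}\times\{\pm1\}$. Let $\mathbf O$ be an orthogonal $m\times m$ matrix with entries of size at most $\sqrt{2/m}$, such as the Hartley matrix $O_{ij}=m^{-1/2}(\cos+\sin)(2\pi ij/m)$. For a parameter $\mu>0$, let
\begin{equation*}
B^{(2)}\bigl((i,\xi),(j,\zeta)\bigr)=\mu\,m\,O_{ij}\,\xi\zeta.
\end{equation*}
This kernel has zero row and column means, and exactly $m$ nonzero singular values, all equal to $\mu$. It satisfies $|B^{(2)}|\le\mu\sqrt{2m}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The upper bound follows from Theorem~\ref{thm:value}, because $h_k\le\eps$, $\Imax\le\eps^2$ and $G_k,H_k\in[0,\eps^2]$.

For the lower bound, choose $n$ with $N\le k<4N$, and let $\lambda=c_1\eps$ for a small absolute constant $c_1\le1/8$. Define
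\begin{equation*}
Z_1=\frac\lambda2\bigl(W-2^n\one\{x=y\}\bigr).
\end{equation*}
By~\eqref{eq:W}, this is $-\sigma$ times the projection onto the eigenspaces of $\mathbf D$ with odd eigenvalue. Let $k_1<N$ be its rank. Then $\ip{B^{(1)}}{Z_1}=\|Z_1\|_2^2=k_1\sigma^2$.

Take $m=k-k_1$ and $\mu=\sigma$. Then $|B^{(2)}|\le3\lambda$, so $|B|\le8\lambda\le\eps$, and $H_k=k\sigma^2/2$. The kernel $Z_1+B^{(2)}$ has rank at most $k$. The middle expression in~\eqref{eq:dv} is additive over the two independent pairs. Applying the second inequality of~\eqref{eq:dv} to each pair gives
\begin{equation*}
G_k-H_k\ge\E\,\phi(Z_1)+\E\,\phi(B^{(2)}),\qquad\phi(z)\defeq z^2/2-\psi(z).
\end{equation*}
The second term, and the off-diagonal part of the first, are at least $-C\lambda^3$. On the diagonal, which has probability $1/N$, we have $Z_1=-t$ with $t\ge\lambda\sqrt N/4$.

For every $t\ge0$, $\phi(-t)\ge\min\{t^2,t^3\}/8$. Indeed, $\phi(-t)\ge t^3/6-t^4/24$ for $t\le1$, and $\psi(-t)\le t^2/e$ for $t\ge1$. Therefore
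\begin{equation*}
G_k-H_k\ge c\lambda^2\min\{1,\lambda\sqrt k\}-C\lambda^3.
\end{equation*}
If $c_1$ is small enough and $k_0$ is large enough, the subtracted term is at most half of the first. This proves the theorem.
\end{proof}

The next lemma lowers the rank of $W$ by a correction that is nonnegative and has a very small mean.

\begin{lemma}\label{lem:nonrigid}
For each integer $1\le d\le n/4$, there is a kernel $\Gamma\ge0$ such that
\begin{equation*}
\rank(W-\Gamma)\le N\bigl(2e^{-d^2/(2n)}+4^{-d}\bigr),\qquad\E\Gamma\le2^{1-n}(19n/d)^{2d}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $j_0=\lfloor3n/4-d/2\rfloor$, and consider the polynomial
\begin{equation*}
q(j)=(-1)^{j_0}\sum_{i=0}^d(-2)^i\binom{j-j_0}i.
\end{equation*}
By the binomial theorem, $q(j)=(-1)^j$ for the integers $j_0\le j\le j_0+d$. For all integers $0\le j\le n$,
\begin{equation*}
|q(j)|\le2^d\sum_{i\le d}\binom{2n}i\le(4en/d)^d.
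\end{equation*}
Let $\Gamma_0$ be the kernel of the operator $2^{-n}q(\mathbf D)$. By~\eqref{eq:W}, $W-\Gamma_0$ vanishes on the eigenspaces of $\mathbf D$ with $|j-3n/4|<d/2$. The multiplicities, divided by $N$, form the binomial distribution with parameters $(n,3/4)$. Hoeffding's inequality thus gives $\rank(W-\Gamma_0)\le2Ne^{-d^2/(2n)}$.

Since $q$ has degree $d$, the kernel $\Gamma_0$ vanishes when $x$ and $y$ differ in more than $d$ coordinates. Its entries are at most $N$ times its operator norm, so $|\Gamma_0|\le K\defeq2^n(4en/d)^d$.

To fix the sign, let $M(x,y)$ be the indicator that $x$ and $y$ differ in at most $d$ of their first $n-d$ coordinates. Then $M=1$ on the support of $\Gamma_0$, and $\rank M\le4^{n-d}$. Moreover,
\begin{equation*}
\E M\le4^{d-n}\sum_{i\le d}3^i\binom ni\le4^{d-n}(3en/d)^d.
\end{equation*}
The kernel $\Gamma=\Gamma_0+KM$ satisfies the rank bound and $0\le\Gamma\le2KM$. The bound on its mean follows from $48e^2<19^2$.
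\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
Choose $0<\beta<1/4$ so small that $(20/\beta)^{2\beta}\le2^{a/(2+a)}$, and put $\kappa=\beta^2/4$. Let $n$ be the largest integer with $N^{1-\kappa}\le k$, and let $d=\lfloor\beta n\rfloor$. For $k\ge k_a$, with $k_a$ large enough,
\begin{equation}\label{eq:choice}
N\bigl(2e^{-d^2/(2n)}+4^{-d}\bigr)\le N^{1-\kappa}\le k,\qquad k/N\le4N^{-\kappa}\le1/8.
\end{equation}
The function $d\mapsto(20n/d)^{2d}$ is increasing for $d\le n$. Since $N\ge k\ge\eps^{-2-a}$, it follows that
\begin{equation*}
\eps\ge2^{-n}2^{na/(2+a)}\ge2^{-n}(20n/d)^{2d}.
\end{equation*}
The kernel of Lemma~\ref{lem:nonrigid} therefore satisfies $\rank(W-\Gamma)\le k$ and $\E\Gamma\le2\eps\,(0.95)^{2d}$.

Take $\lambda=\eps/4$, $m=k$ and $\mu=2\sigma$. By~\eqref{eq:choice}, $|B^{(2)}|\le2\lambda\sqrt{2k/N}\le\lambda$, and hence $|B|\le\eps$. We have $\sigma_1=\dots=\sigma_k=2\sigma$ and $\sigma_{k+1}=\sigma$. Write $I_j=I(X_j;Y_j)$, so that $I(X;Y)=I_1+I_2$. Pinsker's inequality and the $\chi^2$ bound on the divergence give
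\begin{equation}\label{eq:infos}
I_1\ge\lambda^2/8,\qquad I_2\le\|B^{(2)}\|_2^2=2H_k=4\lambda^2k/N\le16\lambda^2k^{-\kappa}.
\end{equation}
The universal features are functions of $X_2$, and $I(X_2;Y)=I_2$. This proves the first item for any $c_a<\kappa$, after increasing $k_a$.

For the second item, note that $W$ takes only the values $\pm1$. So $\log L^{(1)}=\alpha W+\alpha_0$ for constants $\alpha,\alpha_0$ with $0<\alpha\le2\lambda$. Consider the logits
\begin{equation*}
Z=\log L^{(1)}-\alpha\Gamma=\alpha(W-\Gamma)+\alpha_0.
\end{equation*}
They define a softmax model of width $k$ whose feature $s$ depends only on $X_1$. Thus $H(s)\le k\sigma^2/2=H_k/4$. Using~\eqref{eq:dv}, $\Gamma\ge0$ and $L^{(1)}\le2$, we obtain
\begin{equation*}
G(s,v,b)\ge I_1-\alpha\,\E[L^{(1)}\Gamma]-\log\E\bigl[L^{(1)}e^{-\alpha\Gamma}\bigr]\ge I_1-2\eps^2(0.95)^{2d}.
\end{equation*}
Finally, $d\ge\beta\log_4k-1$. Together with~\eqref{eq:infos}, this gives $I(X;Y)-G(s,v,b)\le k^{-c_a}I(X;Y)$ for a sufficiently small $c_a>0$ and all $k\ge k_a$.
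\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}\label{app:score}

We may assume $H_k>0$. Apply Lemma~\ref{lem:point} to the kernel~\eqref{eq:logit}, with $r=3k\ge k+2$. By~\eqref{eq:w}, we may take $\ell=\Imax+6$. Put $u=\sqrt{6H_k}\le\sqrt r$ and $R^2=\ell\sqrt r/u\ge1$. The kernel $\bar Z$ is obtained from $Z$ by scaling rows and columns, so its rank is at most $k+2$. Since $H_{k+2}\le3H_k$, we have $\ip B{\bar Z}\le u\|\bar Z\|_2\le uR\sqrt V$. Hence
\begin{equation*}
G(s,v,b)=J(Z)\le3\sqrt{\ell u\sqrt r\,V}-\frac V6\le\frac{27}2\,\ell u\sqrt r\le58\,\ell\sqrt{kH_k}.
\end{equation*}
Taking the supremum over the models completes the proof. \qed

\end{document}
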